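# On the freeness of random matrices from two linear codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Gram matrices of random codewords from two linear codes are asymptotically free. The codes are over a fixed prime field and have no repeated coordinates, and the number of codewords drawn is proportional to the length. If each code has a transitive automorphism group, we prove that freeness holds exactly when the *sum* of the two codes obeys the Marchenko–Pastur law. Neither code need obey that law itself. For codes with a common transitive group we convert this into a condition on dimensions, which for two m-sequences is a condition on greatest common divisors. For codes with a common primitive group we determine the limiting joint distribution, whether free or not.

## I. Introduction

Babadi and Tarokh [2], [3] studied matrices whose rows are random codewords of a linear code. When the dual distance is large, they showed that one such matrix follows the Marchenko–Pastur law, and that a product of two follows the free multiplicative convolution of two such laws. Xia and Xiong [4] for one matrix, and Xia, Wang and Xiong [5] for the product, lowered the required dual distance to 5. Later work on one code gave a polynomial rate and treated other normalizations under the same condition [6]–[8]. Codes of m-sequences, on the other hand, do not obey the Marchenko–Pastur law [1].

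The product law of [3], [5] combines two facts: each factor is Marchenko–Pastur, and the factors are free. The hypothesis is imposed on each code separately, although freeness is a relation between them. So it is natural to ask which property of the *pair* is responsible for freeness. For example, a Gold code is the sum of two codes of m-sequences. Is its randomness reflected in the relative position of the two summands? We show that it is, and that for transitive codes this is the only mechanism.

We first fix notation. Let $p$ be a fixed prime and $\psi(z)=\exp(2\pi\sqrt{-1}\,z/p)$. All codes are linear over $\mathrm{GF}(p)$. This loses nothing, since a code over an extension field and its trace code give the same random matrix. We always assume that a code has **no repeated coordinates**: for $s\ne t$, some codeword has $c_s\ne c_t$. Dual distance at least 3 suffices for this. A code is *transitive* if the coordinate permutations preserving it act transitively.

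Let $\mathcal C^a,\mathcal C^b$ have length $n$, where $n$ runs through an increasing sequence. Let $\mathbf A$ and $\mathbf B$ have $N_a$ and $N_b$ rows, obtained by applying $\psi$ to independent uniform codewords of $\mathcal C^a$ and $\mathcal C^b$ respectively. We assume throughout that $y_i=n/N_i$ has a limit in $(0,\infty)$, which is also written $y_i$ in limiting formulas. Put
$$S_a=N_a^{-1}\mathbf A^*\mathbf A,\qquad S_b=N_b^{-1}\mathbf B^*\mathbf B,\qquad \operatorname{tr}=n^{-1}\operatorname{Tr}.$$
Let $\mu_a,\mu_b,\mu_{ab}$ be the spectral measures of $S_a,S_b,S_aS_b$. The matrix studied in [5], the Gram matrix of $\mathbf A\mathbf B^*/\sqrt{N_aN_b}$, has the same nonzero eigenvalues as $S_aS_b$.

We call $S_a,S_b$ *asymptotically free* if each moment $\mathbb E\operatorname{tr}(S_{i_1}\cdots S_{i_m})$ differs by $o(1)$ from the corresponding moment of two free variables with laws $\mathbb E\mu_a,\mathbb E\mu_b$. We write $\mathrm{MP}_y$ for the Marchenko–Pastur law of mean 1 and variance $y$. Finally, define
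$$\kappa(\mathcal C)=n^{-3}\,\#\{(s,t,s',t'):\ c_s+c_t=c_{s'}+c_{t'}\text{ for all }c\in\mathcal C\}.$$
Dual distance at least 5 gives $\kappa\le3/n$. For a binary code, $\kappa\to0$ means that the dual has $o(n^3)$ words of weight 4.

**Theorem 1.** *Suppose that $\mathcal C^a$ and $\mathcal C^b$ are transitive, possibly under different groups. The following are equivalent.*

1. *$\kappa(\mathcal C^a+\mathcal C^b)\to0$.*
2. *$S_a$ and $S_b$ are asymptotically free.*
3. *The Lévy distance between $\mu_{ab}$ and $\mu_a\boxtimes\mu_b$ tends to 0 almost surely.*
4. *The code $\mathcal C^a+\mathcal C^b$ obeys the Marchenko–Pastur law: when it is used in place of $\mathcal C^a$, the measure $\mu_a$ tends weakly to $\mathrm{MP}_{y_a}$ almost surely.*

Since $(\mathcal C^a+\mathcal C^b)^\perp=(\mathcal C^a)^\perp\cap(\mathcal C^b)^\perp$, only the short parity checks *shared* by the two codes matter. Transitivity cannot be omitted (Section III-C).

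The next result decides condition 1 by dimensions. Let $\mathcal C_J$ be the restriction of $\mathcal C$ to a set $J$ of coordinates.

**Theorem 2.** *Let $\mathcal C$ be invariant under a transitive group $\Gamma$, and put*
$$\Theta=\min_J\Big(\frac n{|J|}\Big)^4\frac{|\mathcal C_J|}{n},$$
*where $J$ runs over the blocks of imprimitivity of $\Gamma$, including the trivial ones. Then $\kappa(\mathcal C)\to0$ if and only if $\Theta\to\infty$.*

For $p\nmid n$, let $\alpha$ be a primitive $n$-th root of unity over $\mathrm{GF}(p)$. After extending scalars, a cyclic code $\mathcal C^i$ is spanned by the vectors $(\alpha^{zt})_t$ with $z$ in some set $Z_i\subset\mathbb Z/n\mathbb Z$.

**Corollary 3.** *(a) Let $\mathcal C^a,\mathcal C^b$ be cyclic, with $p\nmid n$. For $e\mid n$, let $\zeta(e)$ be the number of distinct residues of $Z_a\cup Z_b$ modulo $n/e$. Then $S_a,S_b$ are asymptotically free if and only if $\min_{e\mid n}e^4p^{\zeta(e)}/n\to\infty$.*

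*(b) Let $n=p^k-1$. Let $\mathcal C^a$ be the code of an m-sequence and $\mathcal C^b$ that of its decimation by $d=d(n)$, where $\gcd(d,n)=1$. Let $\mathrm{Poi}_y$ be the law of $y$ times a classical Poisson variable of mean $1/y$. Then asymptotic freeness, and almost sure convergence of $\mu_{ab}$ to $\mathrm{Poi}_{y_a}\boxtimes\mathrm{Poi}_{y_b}$, are each equivalent to*
$$\max_{0\le j<k}\gcd(d-p^j,\,n)=o(n).\tag{1}$$

Take $p=2$. Gold pairs satisfy (1). When $k$ is prime, so does every pair of distinct m-sequence codes, because all prime factors of $n$ exceed $k$. When $6\mid k$, the decimation $d=1+n/3$ gives distinct codes that are not free.

Our last result also covers the case where freeness fails. Given a word $\mathbf i=(i_1,\dots,i_m)\in\{a,b\}^m$, let $\mathcal P(\mathbf i)$ be the set of partitions of $[m]=\{1,\dots,m\}$ such that $\mathbf i$ is constant on each block $V$. Call this constant the *colour* $i(V)$, and put $y^\pi=\prod_{V\in\pi}y_{i(V)}^{|V|-1}$.

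Two blocks *cross* if there are $j_1<j_2<j_3<j_4$ with $j_1,j_3$ in one and $j_2,j_4$ in the other. The *components* of $\pi$ are the connected components of this relation. A partition is *connected* if it has just one component. With $\mathbf 1$ the all-one word, put
$$\rho(\mathcal C)=\frac{pn}{|\mathcal C+\langle\mathbf 1\rangle|}\in(0,1].$$

**Theorem 4.** *Let $\mathcal C^a,\mathcal C^b$ be invariant under a common primitive group. Suppose that $\rho(\mathcal C^a)$, $\rho(\mathcal C^b)$, $\rho(\mathcal C^a+\mathcal C^b)$ tend to $\rho_a,\rho_b,\rho_{ab}$. For a component $\sigma$ with $v_a$ blocks of colour $a$ and $v_b$ of colour $b$, put (with $0^0=1$)*
$$\theta_\sigma=\begin{cases}\rho_a^{v_a-1}&\text{if }v_b=0,\\ \rho_b^{v_b-1}&\text{if }v_a=0,\\ \rho_{ab}\,\rho_a^{v_a-1}\rho_b^{v_b-1}&\text{otherwise.}\end{cases}$$
*Then for every word $\mathbf i$,*
$$\lim\mathbb E\operatorname{tr}(S_{i_1}\cdots S_{i_m})=\sum_{\pi\in\mathcal P(\mathbf i)}y^\pi\prod_{\sigma\text{ component of }\pi}\theta_\sigma.\tag{2}$$
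*Almost surely, $\mu_a,\mu_b,\mu_{ab}$ converge weakly to the laws on $[0,\infty)$ determined by these moments. The matrices are asymptotically free if and only if $\rho_{ab}=0$. The limit of $\mu_{ab}$ is $\mathrm{MP}_{y_a}\boxtimes\mathrm{MP}_{y_b}$ if and only if $\rho_a=\rho_b=0$.*

In particular, for cyclic codes of prime length and for affine-invariant codes, the Babadi–Tarokh product law holds exactly when $|\mathcal C^a|/n$ and $|\mathcal C^b|/n$ tend to infinity. As $\rho_a$ goes from 0 to 1, the limit of $\mu_a$ moves from $\mathrm{MP}_{y_a}$ to $\mathrm{Poi}_{y_a}$. Intermediate values do occur. Take the binary first-order Reed–Muller code of length $4^k$, and its extension by a nondegenerate quadratic form. Both are invariant under the affine symplectic group, and $(\rho_a,\rho_b,\rho_{ab})=(1,\frac12,\frac12)$.

We compare these results with earlier work. The moment estimate [4, Theorem 2] allows $o(n^2)$ dual words of weight 4, and [5] notes a similar relaxation for each of the two codes. Freeness or MANOVA laws for Fourier matrices, Hadamard matrices and incoherent frames appear in [9]–[11], and graph sums of delocalized orthogonal matrices are estimated in [12]. These are the closest results to the implication 1 ⇒ 2. They give sufficient conditions through uniform bounds on inner products, typically $n^{-1/2+o(1)}$. Gold pairs satisfy such a bound, but general pairs in Theorem 1 do not. For one matrix, Yaskov [13] characterizes the Marchenko–Pastur law by a condition on resolvents. Unlike [5], we give no rate in Kolmogorov distance; our quantitative estimate is for moments.

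The expansion of moments into counts of solutions of linear equations follows [4], [5]. Similar weights on crossing partitions arise for Vandermonde matrices [14], [15]. The link between connected partitions and free cumulants is due to Lehner [16], and weights of the form $\rho^{v-1}$ occur for pair partitions in work of Bożejko and Speicher [17]. The proof of Theorem 2 uses an entropy version of the principle of Schlichting and Bergman–Lenstra [18], that an almost invariant subgroup is close to an invariant one.

The main step is in Section II, where two edge-disjoint spanning trees are used to bound every crossing between the two colours by the simplest one. Sections III, IV and V then prove Theorems 1, 2 and 4.

## II. Estimate of the mixed moments

Write $\kappa=\kappa(\mathcal C^a+\mathcal C^b)$, $Y=\max\{1,y_a,y_b\}$ and $N=\min\{N_a,N_b\}$. This section proves the following estimate, valid for each $n$.

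**Theorem 5.** *Suppose both codes are transitive. There are numbers $r^{(i)}_j$, depending only on $j$, $\mathcal C^i$ and $y_i$, such that for every word $\mathbf i$ of length $m$,*
$$\mathbb E\operatorname{tr}(S_{i_1}\cdots S_{i_m})=\sum_{\substack{\omega\in\mathcal P(\mathbf i)\\ \omega\text{ noncrossing}}}\ \prod_{U\in\omega}r^{(i(U))}_{|U|}+E_{\mathbf i},\qquad |E_{\mathbf i}|\le(mY)^m\Big(\kappa+\frac{m^2}N\Big).$$

The linear dependence on $\kappa$ is sharp, by (11) below. Transitivity is not assumed in Sections II-A to II-C except where stated.

### A. Setting up

For a codeword $c$, let $u_c$ be the unit column vector with entries $\psi(-c_t)/\sqrt n$, and let $P_c=u_cu_c^*$. Then $S_i=y_i\sum P_c$, summed over the $N_i$ codewords drawn. Let $\nu_i$ be the uniform measure on $\mathcal C^i$ of total mass $n$. Orthogonality of characters gives
$$\int P_c\,d\nu_i(c)=I,\qquad \iint|u_c^*u_{c'}|^4\,d\nu_a(c)\,d\nu_b(c')=n\kappa.\tag{3}$$
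The second identity uses the fact that $c-c'$ is uniform on the sum code.

Let $\pi$ be a partition of $[m]$ with coloured blocks. Attach a variable $c_V\in\mathcal C^{i(V)}$ to each block $V$, and write $c(j)=c_V$ for $j\in V$. Define
$$M_\pi=\int P_{c(1)}\cdots P_{c(m)}\prod_{V\in\pi}d\nu_{i(V)}(c_V),\qquad w_\pi=\operatorname{tr}M_\pi.$$
Expand the product of the $S_{i_j}$ and group the terms according to which row indices coincide. This gives
$$\mathbb E\operatorname{tr}(S_{i_1}\cdots S_{i_m})=\sum_{\pi\in\mathcal P(\mathbf i)}\gamma_\pi\,y^\pi w_\pi,\qquad \gamma_\pi=\prod_{i=a,b}\ \prod_{j=0}^{v_i-1}\Big(1-\frac j{N_i}\Big),\tag{4}$$
where $v_i$ is the number of blocks of colour $i$. We have $\max\{0,1-m^2/N\}\le\gamma_\pi\le1$.

Let $h^{(i)}_t$ be the linear functional $c\mapsto c_t$ on $\mathcal C^i$. For each $i$, these $n$ functionals are distinct. Since $P_c(s,t)=\psi(c_t-c_s)/n$, the entry $M_\pi(s,t)$ is $n^{|\pi|-m}$ times the number of sequences of *labels* $t_0,\dots,t_m\in[n]$ with $t_0=s$, $t_m=t$ and
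$$\sum_{j\in V}\big(h^{(i(V))}_{t_j}-h^{(i(V))}_{t_{j-1}}\big)=0\qquad\text{for all }V\in\pi.\tag{5}$$

**Lemma 6.** *The matrix $M_\pi$ has nonnegative entries, and its row and column sums are at most 1. Hence $\|M_\pi\|\le1$ and $0\le w_\pi\le1$. If $\pi$ has one colour, then $M_\pi$ is diagonal. If moreover the code of that colour is transitive, then $M_\pi=w_\pi I$.*

**Proof.** Fix $t_0$ and choose $t_1,\dots,t_m$ in order. When $j$ is the last element of a block, (5) leaves at most one choice for $t_j$. So there are at most $n^{m-|\pi|}$ solutions, which bounds the row sums. Reversing the order bounds the column sums, and Schur's test bounds the norm.

If there is one colour, adding the equations (5) gives $h_{t_m}=h_{t_0}$, so $t_m=t_0$. An automorphism of the code permutes the solutions of (5), so under transitivity all diagonal entries agree. □

The supports of the components of $\pi$ form a noncrossing partition. This gives a bijection between partitions and noncrossing partitions with a connected partition on each block [16].

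Place $[m]$ on a circle, noting that $w_\pi$ is invariant under rotation. A noncrossing partition with at least two blocks has at least two blocks that are arcs. If a component $\sigma$ of $\pi$ occupies an arc, we may rotate it to the front and obtain
$$w_\pi=\operatorname{tr}(M_\sigma M_{\pi'}),\tag{6}$$
where $\pi'$ is the rest of $\pi$. A single block has $M_\sigma=I$ by (3). Removing interval blocks one at a time shows that $M_\pi=I$ for noncrossing $\pi$.

### B. Study of connected partitions

Let $\sigma$ be a connected partition of $[m]$ with at least two blocks. Form a multigraph whose vertices are the blocks. For each $j\in[m]$ it has an edge, called $j$, joining the blocks of $j$ and $j+1 \pmod m$.

**Lemma 7.** *After any two edges are deleted, this multigraph still contains two edge-disjoint spanning trees.*

**Proof.** Split the blocks into two nonempty classes. The number of edges between the classes is the number of changes of class around the circle, so it is positive and even. If it were 2, each class would occupy an arc, and no block of one class could cross a block of the other. As $\sigma$ is connected, every cut therefore has at least 4 edges.

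A division of the vertices into $r\ge2$ classes thus has at least $2r$ edges between different classes, and at least $2(r-1)$ after the deletion. By the theorem of Nash-Williams and Tutte [19], this last condition is equivalent to the existence of two edge-disjoint spanning trees. □

Put $K_j=u_{c(j)}^*u_{c(j+1)}$, so that $|K_j|\le1$. For an $n\times n$ matrix $X$, put $K_X=u_{c(m)}^*Xu_{c(1)}$ and $\|X\|_2^2=\operatorname{tr}X^*X$. Write $\langle F\rangle=n^{-1}\int F\prod_Vd\nu_{i(V)}$. Then
$$w_\sigma=\langle K_1\cdots K_m\rangle,\qquad \operatorname{tr}(M_\sigma X)=\langle K_1\cdots K_{m-1}K_X\rangle.\tag{7}$$
For a set $T$ of edges, let $Q_T=\prod_{j\in T}|K_j|^2$. Call an edge or a component *mixed* if it involves both colours.

**Lemma 8.** *For every spanning tree $T$,*
$$\langle Q_T\rangle=1,\tag{8}$$
$$\langle Q_T|K_f|^2\rangle\le\kappa\quad\text{if the edge } f\notin T\text{ is mixed},\tag{9}$$
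$$\langle Q_T|K_X|^2\rangle\le\|X\|_2^2\quad\text{if }m\notin T.\tag{10}$$

**Proof.** By (3), $\int|u^*u_c|^2d\nu_i(c)=1$ for every unit vector $u$. So a leaf can be integrated out together with its edge. This proves (8), since the last vertex contributes its total mass $n$.

For (9), integrate out leaves until only the cycle of $T\cup\{f\}$ remains. What is left is $n^{-1}$ times the trace of a product of integral operators between the spaces $L^2(\nu_i)$, each with kernel $|u_c^*u_{c'}|^2$. Each has norm at most 1, by Schur's test. The operator of a mixed edge has Hilbert–Schmidt norm $\sqrt{n\kappa}$, by (3). A cycle containing one mixed edge contains at least two. Hence the trace is at most $n\kappa$.

For (10), suppose first that the edge $m$ is not a loop. Choose an edge $j\in T$ on the cycle of $T\cup\{m\}$, bound $|K_j|$ by 1, and integrate out all vertices except the ends of $m$. This leaves $n^{-1}\iint|u_c^*Xu_{c'}|^2=\|X\|_2^2$. If $m$ is a loop, we are left instead with
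$$n^{-1}\int|u_c^*Xu_c|^2\le n^{-1}\int\|Xu_c\|^2=\|X\|_2^2.\qquad\square$$

**Lemma 9.** *If $\sigma$ is connected and mixed, then $w_\sigma\le\kappa$ and $\|M_\sigma\|_2\le\sqrt\kappa$.*

**Proof.** The cut between the two colours has at least four edges, so we can choose distinct mixed edges $e,f$ with $f\ne m$. Take edge-disjoint spanning trees $T,T'$ avoiding $e$ and $f$. In (7), bound the factors of all other edges by 1. The Cauchy–Schwarz inequality and (9) give
$$w_\sigma\le\langle Q_T|K_e|^2\rangle^{1/2}\langle Q_{T'}|K_f|^2\rangle^{1/2}\le\kappa.$$
Now take the trees to avoid $f$ and $m$ instead. By (9) and (10),
$$|\operatorname{tr}(M_\sigma X)|\le\langle Q_T|K_f|^2\rangle^{1/2}\langle Q_{T'}|K_X|^2\rangle^{1/2}\le\sqrt\kappa\,\|X\|_2.$$
Taking $X=M_\sigma^*$ gives the second bound. □

### C. Study of $w_\pi$ in general

**Lemma 10.** *If $\pi$ has a mixed component, then $w_\pi\le\kappa$. Equality holds for $\{\{1,3\},\{2,4\}\}$ with its two blocks coloured differently.*

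**Proof.** The equality is (3). For the inequality we use induction on the number of components, the connected case being Lemma 9.

Suppose a component $\sigma$ of one colour occupies an arc. Then $M_\sigma$ is diagonal with entries in $[0,1]$, and $M_{\pi'}$ has nonnegative entries. So (6) gives $w_\pi\le w_{\pi'}\le\kappa$.

Otherwise there are two mixed components $\sigma,\sigma'$ occupying arcs. The circle then consists of $\sigma$, an arc $U$, $\sigma'$ and an arc $U'$, in this order, where $U$ and $U'$ may be empty. Let $U\cup U'$ contain $l$ points and $v$ blocks. By (5),
$$w_\pi=\frac1n\sum_{s,t,s',t'}M_\sigma(s,t)\,\Psi(s,t;s',t')\,M_{\sigma'}(s',t').$$
Here $\Psi$ is $n^{v-l}$ times the number of ways to label $U$ from $t$ to $s'$, and $U'$ from $t'$ to $s$, so that (5) holds for these $v$ blocks.

Fix $(s,t)$. Choose the $l$ remaining labels by moving forwards along $U$ and then backwards along $U'$. Each time the last point of a block is passed, the new label has at most one possible value. Hence $\sum_{s',t'}\Psi\le1$, and by symmetry $\sum_{s,t}\Psi\le1$. So $\Psi$, as an $n^2\times n^2$ matrix, has norm at most 1. Lemma 9 now gives
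$$w_\pi\le\|M_\sigma\|_2\|M_{\sigma'}\|_2\le\kappa.\qquad\square$$

### D. Proof of Theorem 5

The sum (4) has at most $m^m$ terms, and $y^\pi\le Y^m$. Replacing each $\gamma_\pi$ by 1 costs at most $(mY)^mm^2/N$. By Lemma 10, discarding the partitions with a mixed component costs at most $(mY)^m\kappa$.

For each remaining $\pi$, Lemma 6 and repeated use of (6) give $w_\pi=\prod_\sigma w_\sigma$, the product being over its components. Define
$$r^{(i)}_j=\sum_\sigma y_i^{\,j-|\sigma|}w_\sigma,$$
where $\sigma$ runs over the connected partitions of $[j]$ with all blocks of colour $i$. Grouping the partitions $\pi$ by the noncrossing partition $\omega$ formed by the supports of their components gives the stated main term. □

## III. The criterion for freeness

### A. Preliminary facts

**Lemma 11.** *There is an event of probability one on which the following holds for each $\mu\in\{\mu_a,\mu_b,\mu_{ab}\}$. Along any subsequence on which the moments of $\mathbb E\mu$ converge, $\mu$ converges weakly to the unique law on $[0,\infty)$ with the limiting moments.*

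**Proof.** By (4) and Lemma 6, the $l$-th moment $m_l$ of $\mathbb E\mu$ is at most $(2lY)^{2l}$. The limiting moments therefore satisfy Carleman's condition for the half-line, $\sum_l m_l^{-1/(2l)}=\infty$. This gives uniqueness, and weak convergence of $\mathbb E\mu$.

Changing one of the codewords drawn changes each of $\mathbf A$, $\mathbf B$, $\mathbf A\mathbf B^*$ by a matrix of rank at most 1. So it changes the distribution function $F(x)$ of $\mu$ by at most $1/n$. McDiarmid's inequality gives
$$\mathbb P\big(|F(x)-\mathbb EF(x)|>\varepsilon\big)\le2\exp\big(-2\varepsilon^2n^2/(N_a+N_b)\big).$$
By the Borel–Cantelli lemma, almost surely $F(x)-\mathbb EF(x)\to0$ for all rational $x$. This is the required event. □

We use two facts from free probability.

* The mixed moments of two free variables are universal polynomials in their individual moments. They are given by the main term of Theorem 5, with the $r^{(i)}_j$ as free cumulants [20].
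* The operation $\boxtimes$ on laws on $[0,\infty)$ is weakly continuous at pairs of laws different from $\delta_0$ [21].

By truncation and the second fact, the polynomials in the first also give the moments of $\lambda\boxtimes\lambda'$ when $\lambda,\lambda'$ have unbounded support and finite moments of all orders.

### B. Proof of Theorem 1

*1 ⇒ 2.* By Theorem 5, all moments, including those of $S_a$ and $S_b$ alone, are within $o(1)$ of those of a free pair with cumulants $r^{(i)}_j$. Each moment is bounded in $n$. The first fact above gives the claim.

*2 ⇒ 3.* Work on the event of Lemma 11. Every subsequence has a further subsequence on which all expected moments converge. There $\mu_a,\mu_b,\mu_{ab}$ have limits $\lambda_a,\lambda_b,\lambda_{ab}$, each of mean 1. By freeness, $\lambda_{ab}$ has the moments of $\lambda_a\boxtimes\lambda_b$, so these two laws are equal. By continuity, $\mu_a\boxtimes\mu_b$ has the same limit.

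*3 ⇒ 1.* Formula (4) gives $\mathbb E\operatorname{tr}S_i^2=1+y_i+O(1/n)$ and
$$\mathbb E\operatorname{tr}(S_aS_bS_aS_b)=1+y_a+y_b+y_ay_b\,\kappa+O(1/n).\tag{11}$$
Take a subsequence as above on which also $\kappa\to\kappa_0$. The second moment of $\lambda_a\boxtimes\lambda_b$ is $1+y_a+y_b$, and that of $\lambda_{ab}$ is larger by $y_ay_b\kappa_0$. Condition 3 makes the two laws equal, so $\kappa_0=0$.

*1 ⇔ 4.* Apply (4) to the single code $\mathcal C^a+\mathcal C^b$. Noncrossing partitions have $w_\pi=1$, and they produce the moments of $\mathrm{MP}_{y_a}$. If two blocks cross, colour them differently and attach this same code to both colours. Lemma 10 then gives $w_\pi\le\kappa$. Thus $\kappa\to0$ implies condition 4, by Lemma 11.

Conversely, the expected fourth moment exceeds that of $\mathrm{MP}_{y_a}$ by $y_a^2\kappa+o(1)$. Lemma 11, applied along subsequences, shows that condition 4 forces $\kappa\to0$. □

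### C. Two remarks

The proof applies to any fixed number of transitive codes. An edge is then mixed when its ends have different colours, and $\kappa$ is replaced by $\max_{i\ne j}\kappa(\mathcal C^i+\mathcal C^j)$. So for these matrices *pairwise asymptotic freeness implies joint asymptotic freeness*.

To see that transitivity cannot be dropped, take the two binary m-sequence codes of a Gold pair, of length $n/2$. Form the direct sum of each with $\mathrm{GF}(2)^{n/2}$. The sum of the two resulting codes has dual distance 5, so $\kappa\to0$. For either colour and $\sigma=\{\{1,3\},\{2,4\}\}$, equation (5) shows that the diagonal entries of $M_\sigma$ are $\frac14+o(1)$ on the first half of the coordinates and $o(1)$ on the second. Every other partition of $[4]$ has matrix $I$. By (4),
$$\mathbb E\operatorname{tr}(S_a^4S_b^4)-\mathbb E\operatorname{tr}S_a^4\cdot\mathbb E\operatorname{tr}S_b^4\ \longrightarrow\ y_a^2y_b^2\Big(\frac1{32}-\frac1{64}\Big)\ne0,$$
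so the matrices are not asymptotically free.

## IV. Codes with a common transitive group

### A. Some lemmas

Let $\mathcal C$ be invariant under a transitive group $\Gamma$, and suppose $\kappa(\mathcal C)\ge\varepsilon$. In this subsection, implied constants depend only on $\varepsilon$ and $p$. Let $G$ be the space of linear functionals on $\mathcal C$, and let $h_t\in G$ be the coordinate functionals. The group $\Gamma$ acts linearly on $G$, with $gh_t=h_{gt}$.

We need two results from additive combinatorics [22].

* *Balog–Szemerédi–Gowers.* An $n$-element subset of an abelian group with at least $\varepsilon n^3$ solutions of $x_1+x_2=x_3+x_4$ has a subset $D$ with $|D|\gg n$ and $|D+D|=O(|D|)$.
* *Ruzsa.* In a vector space over $\mathrm{GF}(p)$, such a set $D$ lies in a subspace of size $O(|D|)$.

Hence there are $\delta=\delta(\varepsilon,p)>0$, a set $T\subset[n]$ and a subspace $L\subset G$ with
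$$|T|\ge\delta n,\qquad |L|\le n/\delta,\qquad h_t\in L\ \text{ for all }t\in T.$$
Put $\ell(g)=\dim L-\dim(L\cap gL)$.

**Lemma 12.** *There is a normal subgroup $H$ of $\Gamma$, of index $O(1)$, on which $\ell=O(1)$.*

**Proof.** Let $\Pi=\{g\in\Gamma:|T\cap gT|\ge\delta^2n/2\}$. This set is symmetric and contains the identity. By transitivity, the mean of $|T\cap gT|$ over $\Gamma$ is $|T|^2/n\ge\delta^2n$. Hence $|\Pi|\ge\delta^2|\Gamma|/2$. For $g\in\Pi$, the space $L\cap gL$ contains at least $\delta^2n/2$ distinct functionals, so $p^{\ell(g)}\le2/\delta^3$.

The subgroup generated by $\Pi$ has index at most $2/\delta^2$. Let $g_1\cdots g_r$ be a shortest expression for one of its elements as a product of members of $\Pi$. The sets $g_1\cdots g_{3j}\Pi$, for $0\le j\le r/3$, are then disjoint, so $r\le6/\delta^2$. Since $\ell(gg')\le\ell(g)+\ell(g')$, we get $\ell=O(1)$ on this subgroup. Take $H$ to be the intersection of its conjugates, which has index at most $\lfloor2/\delta^2\rfloor!$. □

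Choose an $H$-orbit $J$ with $|T\cap J|\ge\delta|J|$. As $H$ is normal and of bounded index, $J$ is a block of imprimitivity and $|J|\gg n$.

**Lemma 13.** $|\mathcal C_J|=O(n)$.

**Proof.** Let $t$ be uniform on $J$, put $X=h_t$, and write $\mathsf H$ for Shannon entropy.

We first bound the entropy of $X$ modulo $L$. For uniform $g\in H$, each point of $J$ lies in $gT$ with probability at least $\delta$. So we can choose $g_1,g_2,\ldots\in H$ successively such that $g_1T\cup\dots\cup g_rT$ misses at most a fraction $(1-\delta)^r$ of $J$. Let $R$ be the first index with $t\in g_RT$. Then $\mathbb ER\le1/\delta$, so $\mathsf H(R)\le1+\log(1/\delta)$. Given $R=r$, the vector $X$ lies in $g_rL$, whose image in $G/L$ has $p^{\ell(g_r)}=O(1)$ elements. Therefore $\mathsf H(X\bmod L)=O(1)$.

Next we replace $L$ by an invariant subspace. For subspaces $W\subset G$, define
$$\Phi(W)=\log|W|+2\,\mathsf H(X\bmod W).$$
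We have just shown that $\Phi(L)\le\log n+O(1)$. The variable $X\bmod(W\cap W')$ carries the same information as the pair $(X\bmod W,\,X\bmod W')$, while $X\bmod(W+W')$ is a function of either member of the pair. Submodularity of entropy and the dimension formula give
$$\Phi(W\cap W')+\Phi(W+W')\le\Phi(W)+\Phi(W').$$
So the minimizers of $\Phi$ are closed under intersection. Let $W$ be the smallest one. The law of $X$ is $H$-invariant, and hence so is $W$.

We have $\log|W|\le\Phi(W)\le\log n+O(1)$, and
$$\log|J|=\mathsf H(X)\le\log|W|+\mathsf H(X\bmod W)=\Phi(W)-\mathsf H(X\bmod W).$$
Since $|J|\gg n$, it follows that $\mathsf H(X\bmod W)=O(1)$. But $X\bmod W$ is uniform on an $H$-orbit in $G/W$, so it takes only $O(1)$ values. The span of $\{h_t:t\in J\}$ therefore has at most $|W|\,p^{O(1)}=O(n)$ elements. This span is the dual space of $\mathcal C_J$. □

### B. Proof of Theorem 2

For any $J$, the sums $h_s+h_t$ with $s,t\in J$ take at most $|\mathcal C_J|$ values. By the Cauchy–Schwarz inequality, $n^3\kappa(\mathcal C)\ge|J|^4/|\mathcal C_J|$. Thus $\kappa(\mathcal C)\ge1/\Theta$, and $\kappa(\mathcal C)\to0$ forces $\Theta\to\infty$.

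Conversely, suppose $\kappa(\mathcal C)\ge\varepsilon$ along a subsequence. The block $J$ of Lemma 13 shows that $\Theta$ is bounded there. □

### C. Proof of Corollary 3

(a) The blocks of imprimitivity of the cyclic group are the cosets of the subgroups $e\mathbb Z/n\mathbb Z$, for $e\mid n$. On such a coset, the vectors $(\alpha^{zt})_t$ are multiples of characters of a cyclic group of order $n/e$, indexed by $z\bmod n/e$. Distinct characters are linearly independent, so the restriction of the sum code has dimension $\zeta(e)$. Now apply Theorems 1 and 2.

(b) We may take $Z_a=\{p^j\}_j$ and $Z_b=\{dp^j\}_j$. In the minimum in (a), the terms with $e\ge n^{1/3}$ are at least $n^{1/3}$. For $e<n^{1/3}$ and large $n$, we have $n/e>p^{k/2}$. The order of $p$ modulo $n/e$ divides $k$, so it must equal $k$.

Modulo $n/e$, the sets $Z_a,Z_b$ are then cosets of a group of $k$ units. They coincide if $n/e$ divides some $d-p^j$, and the term is then $(1+1/n)e^4$. Otherwise they are disjoint, and the term exceeds $n$. Hence the minimum tends to infinity exactly when (1) holds.

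It remains to identify the limit of $\mu_i$. Append a zero coordinate to $\mathcal C^i$. Its $p^k$ words then give mutually orthogonal vectors. So $S_i$ is obtained by deleting one row and the corresponding column from a Hermitian matrix with eigenvalues $p^k\xi_c/N_i$, where $\xi_c$ is the number of times $c$ is drawn. Interlacing and the Poisson limit of the binomial law give $\mathbb E\mu_i\to\mathrm{Poi}_{y_i}$. The concentration in Lemma 11 gives $\mu_i\to\mathrm{Poi}_{y_i}$ almost surely. The equivalence 2 ⇔ 3 of Theorem 1 and continuity of $\boxtimes$ finish the proof. □

## V. Codes with a common primitive group

Adding a constant word to $c$ does not change $P_c$. We may therefore assume that both codes contain $\mathbf 1$, so that $\rho(\mathcal C)=pn/|\mathcal C|$ for every code considered below.

### A. Some lemmas

Put $K(c)=n^{-1}\sum_t\psi(c_t)$, and let $\beta(\mathcal C)$ be the maximum of $|K(c)|$ over the nonconstant words of $\mathcal C$.

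**Lemma 14.** *Under a primitive group, the orbit of any nonconstant word separates the coordinates. If $\mathcal C$ contains $\mathbf 1$ and is invariant under such a group, then*
$$\beta(\mathcal C)^2\le\frac{p}{\rho(\mathcal C)\log_pn}.$$

**Proof.** Let $O$ be the orbit of a nonconstant word $c$. Call two coordinates equivalent if every word of $O$ agrees on them. This relation is invariant and has more than one class, so by primitivity its classes are singletons. In particular $n\le p^{|O|}$.

If $c\in\mathcal C$, then since $K$ is constant on $O$,
$$|O|\,|K(c)|^2\le\sum_{c'\in\mathcal C}|K(c')|^2=\frac{|\mathcal C|}n=\frac p{\rho(\mathcal C)}.\qquad\square$$

**Lemma 15.** *Under the hypotheses of Theorem 4, $\|M_\sigma-\theta_\sigma I\|_2\to0$ for every connected coloured partition $\sigma$.*

**Proof.** A single block has $M_\sigma=I$ and $\theta_\sigma=1$. So let $\sigma$ be a partition of $[m]$ with at least two blocks. Let $\mathcal C$ be the sum, and $\mathcal D$ the intersection, of the codes whose colours occur in $\sigma$.

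Suppose first that $\rho(\mathcal C)\to0$, so that $\theta_\sigma=0$. A primitive group has only trivial blocks of imprimitivity, so Theorem 2 gives $\kappa(\mathcal C)\to0$. Lemma 9 gives $\|M_\sigma\|_2^2\le\kappa(\mathcal C)\to0$. If $\sigma$ has one colour, we apply that lemma after recolouring one block and attaching $\mathcal C$ to both colours.

Now suppose that $\rho(\mathcal C)$ has a positive limit. Then $\beta(\mathcal C)\to0$ by Lemma 14. Write $M_\sigma=M'+M''$, where $M'$ is the part of the defining integral on which all the $c_V$ agree modulo constant words.

On the remaining part, $c(f)-c(f+1)$ is a nonconstant word of $\mathcal C$ for some $f<m$, and then $|K_f|\le\beta(\mathcal C)$. For each $f<m$, Lemma 7 gives edge-disjoint spanning trees $T_f,T_f'$ avoiding $f$ and $m$. By (7), (8) and (10),
$$|\operatorname{tr}(M''X)|\le\sum_{f<m}\beta(\mathcal C)\,\langle Q_{T_f}\rangle^{1/2}\langle Q_{T'_f}|K_X|^2\rangle^{1/2}\le m\,\beta(\mathcal C)\|X\|_2.$$
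Hence $\|M''\|_2\to0$.

Each class modulo constant words has $\nu_i$-mass $\rho(\mathcal C^i)$. Therefore
$$M'=\rho(\mathcal C^a)^{v_a}\rho(\mathcal C^b)^{v_b}\sum_{c\in\mathcal D/\langle\mathbf 1\rangle}P_c.$$
If $\sigma$ has the single colour $i$, then $|\mathcal D|/(pn)=1/\rho(\mathcal C^i)$. If $\sigma$ is mixed, the dimension formula gives
$$\frac{|\mathcal D|}{pn}=\frac{\rho(\mathcal C)}{\rho(\mathcal C^a)\rho(\mathcal C^b)}\ge\rho(\mathcal C).$$
In both cases $|\mathcal D|\to\infty$. So the invariant code $\mathcal D$ eventually contains a nonconstant word, and by Lemma 14 it has no repeated coordinates. As in (3), the sum of the $P_c$ above is then $\frac{|\mathcal D|}{pn}I$. Thus $M'$ is a scalar matrix, and the scalar tends to $\theta_\sigma$. □

### B. Proof of Theorem 4

If a component $\sigma$ of $\pi$ occupies an arc, then (6) and $\|M_{\pi'}\|\le1$ give
$$|w_\pi-\theta_\sigma w_{\pi'}|\le\|M_\sigma-\theta_\sigma I\|_2\to0.$$
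By induction on the number of components, $w_\pi\to\prod_\sigma\theta_\sigma$. Now (4) gives (2), and Lemma 11 gives the almost sure convergence.

The two-coloured partition $\{\{1,3\},\{2,4\}\}$ shows that $\kappa(\mathcal C^a+\mathcal C^b)\to\rho_{ab}$. By Theorem 1, freeness holds exactly when $\rho_{ab}=0$.

Finally, for the word $(ab)^l$, the noncrossing partitions in (2) sum to the $l$-th moment of $\mathrm{MP}_{y_a}\boxtimes\mathrm{MP}_{y_b}$, and all other terms are nonnegative. If $\rho_a=\rho_b=0$, then $\rho_{ab}=0$ as well, and those other terms vanish. If $\rho_a>0$, take $l=4$ and the partition with blocks $\{1,5\}$, $\{3,7\}$ and four singletons. It contributes $y_a^2\rho_a>0$, so the fourth moments differ. The case $\rho_b>0$ is symmetric. □
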